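# Conservation Laws for Multihead Attention: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran et al. (2026) characterized the conservation laws of multihead attention under gradient flow, answering a question of Marcotte et al. (2025). We give a short proof that uses only calculus and linear algebra. The differential constraints follow because sigmoids with different slopes saturate at different rates. Constancy on the connected components of every level set, singular or not, follows by choosing a point closest to the origin. The proof needs only one sequence length $L\ge2$. The same two arguments cover rotary attention and feedforward networks with GELU, SiLU or SwiGLU activations.

## 1. Introduction

A conservation law records information about the initialization that gradient flow cannot erase, whatever the data. Checking that a given function is conserved usually takes one line. The harder task is to show that a list of such functions is complete.

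**Completeness for Attention.** Marcotte et al. (2023) studied completeness through the Lie algebra generated by the gradient fields. Marcotte et al. (2025) applied this method to one attention head and left several heads open. Theorem 4.3 of Tran et al. (2026) answers that question, and it is the theorem we reprove. It gives differential constraints on every $\mathcal C^1$ conservation law. It then concludes that the law is constant on the connected components of the level sets of the known invariants.

**Later Approaches.** Nguyen and Montúfar (2026) derive completeness from identifiability, within a differential-geometric theory of symmetries. Their result includes grouped-query attention and holds near full-rank parameters with distinct query-key products. Yi and You (2026) use rank conditions to treat deep transformers at generic weights. These works cover more architectures than we do, but their statements on attention are local or generic. The theorem considered here concerns the entire parameter space.

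**Separating Heads.** Inputs with repeated tokens, and the passage from generic to arbitrary parameters by continuity, appear in Tran et al. (2026). Independence of heads is studied by Tran et al. (2025), and short probing sequences are used by Bhattamishra et al. (2026) and Kim and Kim (2026). Independence of sigmoids is classical (Sussmann, 1992), also when their derivatives are included (Fukumizu, 1996). Comparing exponential tails is a standard way to prove such statements.

**Points of Minimal Norm.** Studying an orbit through its shortest vectors is an idea of Kempf and Ness (1979), developed over the reals by Richardson and Slodowy (1990). Lindsey and Menon (2025) apply it to linear networks: they fix the product of the weights, minimize the norm, and obtain balanced weights. We fix the imbalance, minimize the norm, and obtain a zero product.

**Contribution.** We combine these ideas into a self-contained proof that invokes no result from the works above.

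1. Section 2 recalls the setting, and Section 3 rewrites conservation as the vanishing of one directional derivative.
2. Section 4 states the main theorem and its companions.
3. Section 5 outlines the proof and compares it with earlier ones.

The whole proof of the main theorem is in Appendix A.1.

## 2. Previous Work on Conservation Laws

The setting is that of Marcotte et al. (2023, 2025) and Tran et al. (2026). Let $f(X;\theta)$ be a model that is smooth in a parameter $\theta$ from a Euclidean space $\Theta$. Let $\ell(z,Y)\ge0$ be a loss that is $\mathcal C^2$ in $z$. Assume that for each $z$, the gradients $\nabla_z\ell(z,Y)$ span the output space as $Y$ varies. The squared loss is an example.

**Definition.** A function $h\in\mathcal C^1(\Theta,\mathbb R)$ is a *conservation law* for $f$ if it is constant along the gradient flow of the empirical loss, for every finite dataset and every initialization.

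Matrices carry the Frobenius inner product and norm. We write $[n]=\{1,\dots,n\}$.

## 3. Characterization by a Directional Derivative

Fix $h\in\mathcal C^1(\Theta,\mathbb R)$. For a smooth scalar- or matrix-valued function $F$, put

$$DF(\theta):=\frac{d}{ds}\Big|_{s=0}F\big(\theta+s\nabla h(\theta)\big),$$

with any other arguments of $F$ held fixed. The operator $D$ is linear and obeys the product and chain rules, and $DF$ is continuous in all its arguments.

Under gradient flow on a single sample $(X,Y)$, the time derivative of $h$ is

$$-\big\langle\nabla_z\ell(f(X;\theta),Y),\,Df(X;\theta)\big\rangle .$$

For a larger dataset it is an average of such terms. By the spanning assumption, $h$ is a conservation law if and only if

$$Df(X;\theta)=0\qquad\text{for all }X\text{ and }\theta. \tag{1}$$

This is the orthogonality criterion of Marcotte et al. (2023).

**A Toy Example.** Take the model $f(x;a,b)=abx$, also considered by Tran et al. (2026). Condition (1) says that $h$ is preserved by the flow $\dot a=b$, $\dot b=a$. This flow also preserves $a^2-b^2$.

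Suppose $h$ takes the value $c$ on the level set $\{a^2-b^2=\delta\}$. Among the points of this set where $h=c$, choose one closest to the origin. The flow changes $a^2+b^2$ at the rate $4ab$, so $ab=0$ there. The level set has at most two points with $ab=0$, so $h$ takes at most two values on it. The singular level $\delta=0$ needs no special treatment.

## 4. Conservation Laws for Attention and Feedforward Networks

### 4.1 Conservation Laws for Multihead Attention

Let $d,d_h,n\ge1$ be arbitrary. The parameter is $\theta=(Q_i,K_i,V_i,O_i)_{i\in[n]}\in(\mathbb R^{d\times d_h})^{4n}$. An input $X\in\mathbb R^{L\times d}$ has its tokens as rows, and

$$\mathrm{MHA}(X;\theta)=\sum_{i=1}^n\operatorname{softmax}(XA_iX^\top)\,XB_i,\qquad A_i:=Q_iK_i^\top,\quad B_i:=V_iO_i^\top,$$

where the softmax acts on each row. Collect the known invariants in

$$\Delta(\theta):=\big(Q_i^\top Q_i-K_i^\top K_i,\ \ V_i^\top V_i-O_i^\top O_i\big)_{i\in[n]}.$$

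**Theorem 4.1 (Main theorem).** *Fix $L\ge2$, and let $h$ be a conservation law for $\mathrm{MHA}$ on sequences of length $L$.*

*(i) At every $\theta$ and for every $i\in[n]$,*

$$K_i(\nabla_{Q_i}h)^\top+(\nabla_{K_i}h)Q_i^\top=0,\qquad O_i(\nabla_{V_i}h)^\top+(\nabla_{O_i}h)V_i^\top=0.$$

*(ii) The function $h$ is constant on each connected component of each level set of $\Delta$.*

Theorem 4.3 of Tran et al. (2026) has the same conclusions, and assumes conservation for all lengths at once. It therefore follows from Theorem 4.1. The bound $L\ge2$ is necessary, since for $L=1$ the output does not depend on $Q_i$ or $K_i$.

The proof gives more when $d_h<d$, which includes the usual choice $d_h=d/n$ with $n\ge2$.

**Corollary 4.2.** *If $d_h<d$ and $L\ge 2$, the conservation laws for $\mathrm{MHA}$ are exactly the functions $H\circ\Delta$, where $H$ is a $\mathcal C^1$ function of $2n$ symmetric $d_h\times d_h$ matrices.*

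These statements are proved in Appendices A.1 and A.2.

### 4.2 Conservation Laws for Rotary Attention

Let $d_h=2m$ and $\varphi_j=10000^{-(j-1)/m}$, and put

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad R=\operatorname{diag}\big(\cos\varphi_j\,I_2+\sin\varphi_j\,J\big)_{j\in[m]}.$$

Rotary attention uses the score $x_pQ_iR^{p-q}K_i^\top x_q^\top$ between positions $p$ and $q$. Let $Q_i^{(j)},K_i^{(j)}\in\mathbb R^{d\times2}$ be the $j$-th pairs of columns of $Q_i,K_i$.

**Theorem 4.3 (Tran et al., 2026, Theorem 4.4).** *Let $h$ be a conservation law for rotary attention on sequences of all lengths. Then, for all $i\in[n]$ and $j\in[m]$,*

$$D\big(Q_i^{(j)}K_i^{(j)\top}\big)=0,\qquad D\big(Q_i^{(j)}JK_i^{(j)\top}\big)=0,\qquad D\big(V_iO_i^\top\big)=0.$$

*Moreover, $h$ is constant on the connected components of the joint level sets of $\|Q_i^{(j)}\|^2-\|K_i^{(j)}\|^2$ and $V_i^\top V_i-O_i^\top O_i$.*

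Expanding by the product rule and transposing gives the constraints in their original form. The proof is in Appendix A.3.

### 4.3 Conservation Laws for Feedforward Networks

Here the input $x$ and the parameters $b_i,c_i,u_i$ are column vectors in $\mathbb R^d$.

**Theorem 4.4 (Tran et al., 2026, Theorems 4.1 and 4.2).**

*(i) For $f(x)=\sum_i\phi(b_i^\top x)\,u_i$ with $\phi\in\{\mathrm{GELU},\mathrm{SiLU}\}$, every conservation law is constant.*

*(ii) For the SwiGLU network $f(x)=\sum_i\mathrm{SiLU}(b_i^\top x)\,u_ic_i^\top x$, every conservation law satisfies $\nabla_{b_i}h=0$ and $D(u_ic_i^\top)=0$. It is constant on the connected components of the joint level sets of $\|u_i\|^2-\|c_i\|^2$.*

The proof is in Appendix B.

## 5. Overview of the Proof Strategy

**Proof Sketch.** Part (i) of Theorem 4.1 says that $DA_i=DB_i=0$. When all tokens but one agree, attention is a sum of sigmoids, one for each head. As the query is scaled up, the terms of (1) decay at different rates, so each must vanish separately.

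Part (ii) follows the toy example. Every value of $h$ on a level set is attained at a point where all $A_i$ and $B_i$ vanish. Up to rotations that preserve $h$, a level set has only finitely many such points.

**Comparison with Earlier Proofs.** The table lists what changes from the original argument.

| Task | Tran et al. (2026) | This paper |
|---|---|---|
| Expanding (1) | Four matrix gradients of the softmax layer | Chain rule for a scalar sigmoid |
| Separating heads | Unbounded lengths, interpolation in $L$, orders of poles | One length and one real limit |
| Degenerate cases | Four dense sets, handled in turn | One dense set |
| Level sets | Stated to follow from the constraints | Proved by minimizing the norm |

Compared with the approaches through symmetries and Lie algebras, we need no description of functionally equivalent parameters, no rank computation, and no Frobenius theorem. One matrix commutator is all that remains of the Lie theory.

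**Remark 5.1.** Part (ii) does require an argument. For $d=d_h=2$, part (i) makes $\nabla h$ orthogonal to four vector fields in the variables $(Q_i,K_i)$. A regular level set in these variables has dimension five, and other level sets are singular.

## 6. Conclusion

The characterization of conservation laws for multihead attention rests on a comparison of decay rates and a norm minimization. Both are elementary, and together they give the theorem at all parameters, in all dimensions and at each length $L\ge2$. We have not treated deep compositions or the Mixture-of-Experts results of Tran et al. (2026).

## Appendix A. Proofs for Multihead Attention

### A.1 Attention without Positional Encoding – Theorem 4.1

For $\kappa>0$, write $\sigma_\kappa(s)=e^s/(e^s+\kappa)$.

**Step 1. Attention contains a sum of sigmoids.** Let $x,y\in\mathbb R^{1\times d}$ and $t>0$. Take the input whose first token is $tx+y$ and whose other $L-1$ tokens equal $tx$. Put

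$$a_i=xA_iy^\top,\qquad w_i=yB_i.$$

In the last row of head $i$, the score of the first token exceeds each other score by $ta_i$. That token therefore has weight $\sigma_{L-1}(ta_i)$, and the last output row is

$$\sum_i txB_i+\sum_i\sigma_{L-1}(ta_i)\,w_i .$$

Apply (1) to this input and to the same input with $y=0$, and subtract. With $\sigma=\sigma_{L-1}$, we get

$$D\Big(\sum_{i=1}^n\sigma(ta_i)\,w_i\Big)=0\qquad\text{for all }t>0. \tag{2}$$

**Step 2. The sigmoids separate.**

**Lemma A.1.** *Let $\sigma=\sigma_\kappa$. Let $a_i$ be scalar polynomials and $w_i$ vector polynomials in $\theta$ and an auxiliary variable $\xi$. Suppose that none of $a_i$, $w_i$, $a_i\pm a_j$ $(i\ne j)$ is the zero polynomial. If (2) holds at every $(\theta,\xi)$, then $Da_i=0$ and $Dw_i=0$ everywhere.*

*Proof.* The points where none of the listed polynomials vanishes form a dense set. Since $Da_i$ and $Dw_i$ are continuous, it suffices to treat such a point. Relabel so that $0<|a_1|<\dots<|a_n|$ there.

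Write $\sigma(ta_i)=\lambda_i+\rho_i(t)$, where $\lambda_i\in\{0,1\}$ is the limit as $t\to\infty$. By the chain rule, (2) reads

$$\sum_i\lambda_i\,Dw_i+\sum_i\Big(t\sigma'(ta_i)\,(Da_i)\,w_i+\rho_i(t)\,Dw_i\Big)=0.$$

Both $\rho_i(t)$ and $\sigma'(ta_i)=\sigma(ta_i)(1-\sigma(ta_i))$ are asymptotic to nonzero multiples of $e^{-|a_i|t}$. So in the list

$$1,\quad t\sigma'(ta_1),\quad\rho_1(t),\quad\dots,\quad t\sigma'(ta_n),\quad\rho_n(t), \tag{3}$$

the ratio of each function to its predecessor tends to $0$. Such functions are linearly independent: divide a supposed relation by the first function with a nonzero coefficient, and let $t\to\infty$. Applying this in each coordinate gives $Dw_i=0$ and $(Da_i)w_i=0$. Since $w_i\ne0$, also $Da_i=0$. ∎

Apply the lemma with $\xi=(x,y)$. The polynomials $a_i$ and $w_i$ are nonzero. So is $a_i\pm a_j$, because it reduces to $a_i$ when $Q_j=0$. Hence $x(DA_i)y^\top=0$ and $y\,DB_i=0$ for all $x,y$, that is,

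$$DA_i=DB_i=0 .$$

Now $DA_i=(\nabla_{Q_i}h)K_i^\top+Q_i(\nabla_{K_i}h)^\top$, and likewise for $DB_i$. Transposing proves (i).

**Step 3. Each level set carries finitely many values.**

**Lemma A.2.** *Let $h$ be a $\mathcal C^1$ function of $N$ pairs $(Q,K)$ of real $d\times r$ matrices, with $D(QK^\top)=0$ for each pair. Then $h$ takes at most $4^N$ values on each joint level set of the $N$ matrices $Q^\top Q-K^\top K$.*

*Proof.* In (a) and (b) we vary one pair $Z=\binom QK$ and hold the others fixed.

*(a) Flows that preserve $h$ and the level sets.* For $M\in\mathbb R^{d\times d}$, let

$$S_M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$

The flow $Z\mapsto e^{tS_M}Z$, $t\in\mathbb R$, solves $\dot Q=MK$, $\dot K=M^\top Q$. Along it,

$$\frac{d}{dt}h=\langle M,D(QK^\top)\rangle=0,\qquad \frac d{dt}Q^\top Q=Q^\top MK+K^\top M^\top Q=\frac d{dt}K^\top K. \tag{4}$$

*(b) Rotations preserve $h$.* Let $S=S_M$ and $T=S_{M'}$. By (a), $h(e^{sS}e^{tT}e^{-sS}Z)=h(Z)$. Differentiating at $t=0$ gives $\langle\nabla h(Z),e^{sS}Te^{-sS}Z\rangle=0$. Here $\nabla h(Z)$ does not depend on $s$, so we may differentiate at $s=0$:

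$$\langle\nabla h(Z),(ST-TS)Z\rangle=0 .$$

For the matrix units $M=E_{pp}$ and $M'=E_{qp}$ with $p\ne q$, we have $ST-TS=\operatorname{diag}(E_{pq}-E_{qp},\,0)$. By linearity, $\langle\nabla_Qh,\Omega Q\rangle=0$ everywhere, for every skew-symmetric $\Omega$. Every rotation has the form $e^\Omega$, so $h$ is invariant under $Q\mapsto UQ$ for $U\in SO(d)$. By symmetry, the same holds for $K$.

*(c) A point closest to the origin.* Let $c$ be a value of $h$ on a level set $\Lambda$. The set $\Lambda\cap\{h=c\}$ is closed and nonempty, so it has a point of minimal norm. The flows in (a) stay in this set. At that point, therefore,

$$0=\frac d{dt}\Big|_{t=0}\big(\|Q\|^2+\|K\|^2\big)=4\langle M,QK^\top\rangle$$

for every pair and every $M$. Thus $QK^\top=0$, so $Q^\top Q$ and $K^\top K$ have zero product in either order. It follows that

$$(Q^\top Q+K^\top K)^2=(Q^\top Q-K^\top K)^2 .$$

The difference $Q^\top Q-K^\top K$ is prescribed by $\Lambda$. By uniqueness of the positive semidefinite square root, so is the sum. Hence $Q^\top Q$ and $K^\top K$ depend only on $\Lambda$, and not on $c$.

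Two $d\times r$ matrices with the same Gram matrix differ by a left factor in $O(d)$. So each of the $2N$ matrices at our point lies in one of at most two $SO(d)$-orbits determined by $\Lambda$. By (b), this leaves at most $2^{2N}$ possibilities for $c$. ∎

By Step 2, Lemma A.2 applies to the $2n$ pairs $(Q_i,K_i)$ and $(V_i,O_i)$. A continuous function with finitely many values on a connected set is constant there. This proves (ii) and completes the proof of Theorem 4.1. ∎

### A.2 Global Form of the Laws – Corollary 4.2

If $d_h<d$, the columns of any $d\times d_h$ matrix are fixed by some reflection of $\mathbb R^d$. The two orbits in part (c) of Lemma A.2 then coincide, so $h$ is constant on each entire level set of $\Delta$.

Fix $E\in\mathbb R^{d\times d_h}$ with $E^\top E=I$. For a symmetric matrix $C$, put

$$\mu=1+\|C\|^2,\qquad Q=E(C+\mu I)^{1/2},\qquad K=\sqrt\mu\,E .$$

Since $C+\mu I$ is positive definite, these depend smoothly on $C$, and $Q^\top Q-K^\top K=C$. Doing this for each pair gives a smooth right inverse $\psi$ of $\Delta$. Then $H=h\circ\psi$ is $\mathcal C^1$, and $h=H\circ\Delta$.

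Conversely, the empirical loss depends on each pair only through $QK^\top$. Gradient flow therefore has the form $\dot Q=MK$, $\dot K=M^\top Q$, with $M$ depending on time. By the second identity in (4), it preserves $\Delta$, and hence every $H\circ\Delta$. ∎

### A.3 Attention with Rotary Positional Encoding – Theorem 4.3

The zero padding and the Vandermonde argument below are as in Tran et al. (2026). A rescaling of the two nonzero tokens replaces their two rounds of pole analysis.

**Step 1. Reduction to (2).** Fix $k\ge1$, and put $a_i=xQ_iR^kK_i^\top y^\top$ and $w_i=yB_i$. For $\varepsilon\ne0$, take the input $(y/\varepsilon,0,\dots,0,\varepsilon x)$ of length $k+1$. Its last output row, multiplied by $\varepsilon$, is

$$\sum_i\frac{e^{a_i}\,y+\varepsilon^2e^{\varepsilon^2xA_ix^\top}x}{e^{a_i}+(k-1)+e^{\varepsilon^2xA_ix^\top}}\;B_i .$$

This expression is smooth in $(\theta,\varepsilon)$, including at $\varepsilon=0$, where it equals $\sum_i\sigma_k(a_i)w_i$. By (1), $D$ annihilates it for $\varepsilon\neq0$, and by continuity also for $\varepsilon=0$. Replacing $x$ by $tx$ gives (2).

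Lemma A.1 applies as before. It yields $DB_i=0$ and $D(Q_iR^kK_i^\top)=0$ for all $k\ge1$.

**Step 2. Separating frequencies.** The last identity reads

$$\sum_{j=1}^m\Big(\cos(k\varphi_j)\,D\big(Q_i^{(j)}K_i^{(j)\top}\big)+\sin(k\varphi_j)\,D\big(Q_i^{(j)}JK_i^{(j)\top}\big)\Big)=0 .$$

The $\varphi_j$ are distinct and lie in $(0,1]$, so the $2m$ numbers $e^{\pm\mathrm i\varphi_j}$ are distinct. By the Vandermonde determinant, the $2m$ sequences $\cos(k\varphi_j)$ and $\sin(k\varphi_j)$, indexed by $k\ge1$, are linearly independent. This gives the stated constraints.

**Step 3. Level sets.** For each $(i,j)$, put $u=Q_i^{(j)}\binom1{\mathrm i}$ and $v=K_i^{(j)}\binom1{\mathrm i}$ in $\mathbb C^d$. Then

$$uv^*=Q_i^{(j)}K_i^{(j)\top}+\mathrm i\,Q_i^{(j)}JK_i^{(j)\top}.$$

So the constraints say $D(uv^*)=0$, and the invariant is $u^*u-v^*v$.

Follow the proof of Lemma A.2 for these pairs, using complex $M$, conjugate transposes and the inner product $\operatorname{Re}\operatorname{tr}(X^*Y)$.

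- Part (a) is unchanged.
- In (b), take $M'=I$. The commutator is $\operatorname{diag}(M-M^*,M^*-M)$, so $h$ is invariant under $(u,v)\mapsto(Uu,U^{-1}v)$ for every unitary $U$.
- In (c), a point of minimal norm has $uv^*=0$, so $u=0$ or $v=0$. The pairs of this kind with a given value of $u^*u-v^*v$ form a single orbit of that unitary action.

The real pairs $(V_i,O_i)$ enter the same minimization and are treated as before. Hence $h$ takes at most $4^n$ values on each level set, and it is constant on each component. ∎

## Appendix B. Proofs for Feedforward Networks – Theorem 4.4

Put $a_i=b_i^\top x$, and take $\xi=x$ in Lemma A.1. The nonvanishing hypotheses are immediate in each case below.

**SiLU.** Since $\mathrm{SiLU}(s)=s\sigma_1(s)$, we have $f(tx)/t=\sum_i\sigma_1(ta_i)w_i$ with $w_i=a_iu_i$. By (1) and Lemma A.1, $Da_i=0$ and $Dw_i=0$. Thus $Db_i=0$ and $a_i\,Du_i=0$. As $a_i\ne0$ on a dense set, $Du_i=0$. Since $Db_i=\nabla_{b_i}h$ and $Du_i=\nabla_{u_i}h$, the function $h$ is constant.

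**GELU.** Here $\mathrm{GELU}(s)=s\Phi(s)$, where $\Phi$ is the standard normal distribution function. For $\sigma=\Phi$, the functions $t\sigma'(ta_i)$ and $\rho_i(t)$ are asymptotic to nonzero multiples of $te^{-a_i^2t^2/2}$ and $t^{-1}e^{-a_i^2t^2/2}$. The second estimate is the usual Gaussian tail asymptotic. Successive ratios in (3) again tend to $0$, so Lemma A.1 holds for $\Phi$, and the argument for SiLU applies.

**SwiGLU.** Now $f(tx)/t^2=\sum_i\sigma_1(ta_i)w_i$ with $w_i=a_i\,u_ic_i^\top x$. The same reasoning gives $\nabla_{b_i}h=0$ and $D(u_ic_i^\top)=0$. So $h$ depends only on the pairs $(u_i,c_i)$, and Lemma A.2 with $r=1$ gives the statement on level sets. ∎
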